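# Controlling False Positives With Overlapping Folds: The Worst-Case Size of the Cross-Fit MCSE Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-fit test for the Maximum Causal Set Effect (MCSE) divides the average of $K$ fold estimates by the root of their average variance and uses a normal critical value. Under the null this ratio need not be normal, and its law depends on the algorithm that selects the treatment sets. This article asks how often the test can reject falsely when that algorithm is arbitrary. The answer turns on an unusual feature of the MCSE estimator: it trains on one fold and estimates on all the others. At nominal level $\alpha\to0$, its worst-case false positive rate has exact order $\alpha(\log 1/\alpha)^{-(K-2)/2}$. With three or more folds, the test is therefore valid for every learner at all sufficiently small levels. In the customary orientation, the same test fails at every level once $K$ is large. For an arbitrary splitting design, the worst-case rate is $o(\alpha)$ if and only if two estimation sets partially overlap, and a rank formula gives the exponent for every symmetric design.

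## 1 Introduction

Researchers who study many causes at once often choose a comparison with one part of their data and estimate its effect with another. Markovich [2021] uses this strategy for the MCSE, the largest contrast between two sets of treatments that each have probability at least $q$. His Appendix A rotates the split across $K$ folds and averages both the estimates and their variances. It justifies the averaged variance by the Cauchy–Schwarz inequality and recommends $K=2$. His Appendix B.4 finds few false positives in simulations with a linear learner.

A variance bound does not justify a normal critical value, however. When the MCSE is zero, all comparisons are tied. The selected sets then need not stabilize, and the fold estimates need not be jointly normal. What is the largest false positive rate that any learner can produce?

One might expect shared estimation data to make matters worse. In the far tail the opposite holds. Statistics that share estimation data can all be large only if their learners choose nearly the same comparison. That agreement confines several further Gaussian quantities to narrow windows, and the number of windows is a rank that can be read from the design.

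Section 3 gives the exact order of the rate for Markovich's design. Section 4 treats arbitrary designs. Section 5 studies fixed levels such as 5%.

**Related work.** One literature treats the dependence between split statistics as arbitrary [Rüschendorf, 1982, Vovk and Wang, 2020]. That approach cannot certify a rate below $\alpha$, because identical statistics attain $\alpha$. Even exchangeable standard normal statistics can have an average that rejects at rate $2\alpha$ [Guo and Shah, 2025, Proposition B.1].

A second literature studies limit laws. Kim and Ramdas [2024] and He and Yan [2026] exhibit non-normal limits for particular learners. Fava [2025, 2026] proves central limit theorems under convergence or locality conditions, and Guo and Shah [2025] estimate the limit law by subsampling. Sharp worst-case bounds on the standard error of cross-validation appear in arXiv:2612.42377. Van Hasselt [2013] studies the bias and variance of training on a single fold. To my knowledge, the worst-case tail rates below are new.

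The proofs borrow the martingale behind sequential validation [Luedtke and van der Laan, 2016, Wager, 2024]. Those papers use one ordering of the data to build an estimator. Here many orderings are compared in order to constrain an estimator that uses none of them.

## 2 Framework

### 2.1 The Cross-Fit Statistic

Let $O_1,O_2,\dots$ be independent draws from $P$, and let $\|\cdot\|$ be the $L^2(P)$ norm. There are $M$ splits. Split $k$ has an estimation set $B_k$ of $n$ units, and its training set $A_k$ is the rest of the sample. A *learner* maps the indexed data in $A_k$, together with an independent seed, to a function $w_k$, called its *score*. The estimate from split $k$ is the mean of $w_k(O_i)$ over $i\in B_k$.

For the MCSE,
$$w_k=\sum_{\mathcal T',\mathcal T''}\hat P_k(\mathcal T',\mathcal T'')\,\psi_{\mathcal T',\mathcal T''}.$$
Here $\hat P_k$ holds the learned selection probabilities, and $\psi_{\mathcal T',\mathcal T''}$ is one unit's contribution to an unbiased estimate of the contrast $\tau(\mathcal T',\mathcal T'')$. Since $\tau$ is antisymmetric, $\mathrm{MCSE}_q=0$ makes every contrast zero. This motivates the only assumption placed on learners.

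**Assumption 1.** *Every score $w$ that a learner can return satisfies $\mathbb Ew(O)=0$, $0<\|w\|<\infty$ and $\mathbb E|w(O)|^3\le\kappa\|w\|^3$, where $\kappa<\infty$ does not depend on $n$.*

Write
$$S_R(h)=n^{-1/2}\sum_{i\in R}h(O_i),\qquad \sigma_k=\|w_k\|,\qquad f_k=w_k/\sigma_k,\qquad Z_k=S_{B_k}(f_k).$$
Each $Z_k$ is asymptotically standard normal. The average estimate divided by the root of the average variance is the statistic $T$ below, and Cauchy–Schwarz bounds it:
$$T=\frac{\sum_k\sigma_kZ_k}{\sqrt{M\sum_k\sigma_k^2}}\ \le\ Q:=\Big(\frac1M\sum_k(Z_k)_+^2\Big)^{1/2}.\tag{1}$$
Ratio-consistent variance estimates change $T$ by $o_p(1)$, which affects none of the results.

### 2.2 Designs and False Positive Rates

A *design* divides the sample into a fixed number of blocks. Block $j$ has $(p_j+o(1))n$ units, with $p_j>0$. Each $B_k$ is a union of some, but not all, of the blocks. For a union of blocks $R$, put $|R|=\sum_{j\subseteq R}p_j$, so that $|B_k|=1$. Random splits are handled by conditioning on them.

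Throughout, $t>0$ is the critical value and $\alpha=\bar\Phi(t)$ is the nominal level, where $\bar\Phi=1-\Phi$. The *worst-case false positive rate* of a design is
$$\mathrm{FP}(t)=\sup\ \limsup_{n\to\infty}\Pr(T>t),$$
where the supremum runs over all populations and learners satisfying Assumption 1.

Upper bounds on $\mathrm{FP}$ extend to two-sided tests by replacing $w_k$ with $-w_k$. Applied to centered scores, they also bound the noncoverage of the lower confidence limit for the MCSE, because the mean of $w_k$ never exceeds $\mathrm{MCSE}_q$.

All lower bounds use the following *null population*. There are $N$ independent causes $D_i$, taking the values $1,0,-1$ with probabilities $q,1-2q,q$, where $q\le1/2$. The outcome $Y$ is an independent fair sign. The comparison of $\{D_i=1\}$ with $\{D_i=-1\}$ has normalized score $\phi_i=YD_i/\sqrt{2q}$, and these scores are orthonormal.

## 3 Training on a Single Fold

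Take $K$ equal folds. Markovich's design trains on fold $k$ and estimates on the other $K-1$. Call this the *reversed* design. The *customary* design [Chernozhukov et al., 2018] estimates on fold $k$ and trains on the rest.

**Theorem 1.** *For each $K\ge2$ there are $c_K,C_K>0$ such that, for all sufficiently small $\alpha$, the reversed design satisfies*
$$\frac{c_K\,\alpha}{(\log1/\alpha)^{(K-2)/2}}\ \le\ \mathrm{FP}(t)\ \le\ \frac{C_K\,\alpha}{(\log1/\alpha)^{(K-2)/2}}.$$
*In particular, for each $K\ge3$ there is $\alpha_K>0$ such that the test is asymptotically valid for every learner at every level below $\alpha_K$.*

The proof evaluates the score learned on fold $k$ on the single fold $j$, and attaches the result to a directed edge $k\to j$. Along any rooted spanning tree, these edge statistics are asymptotically independent. If the edges differ appreciably, some tree is much more extreme than the average tree, which is unlikely. Rejection thus forces the $K-1$ statistics on a tree to be nearly equal, and this imposes $K-2$ constraints.

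## 4 Extending to Arbitrary Designs

Regard indicators of unions of blocks as vectors indexed by blocks. Define the *overlap rank* of split $k$ as
$$\rho_k=\dim\operatorname{span}\{\mathbf 1_{B_k\cap B_l}:1\le l\le M\}-1.$$
Let $\bar\rho$ be the mean of these numbers and $\rho_{\max}$ their maximum.

**Theorem 2.** *For every design there are $c,C>0$ such that, for all sufficiently large $t$,*
$$c\,t^{-\rho_{\max}}\ \le\ \frac{\mathrm{FP}(t)}{\alpha}\ \le\ C\,t^{-\bar\rho}(\log t)^{\rho_{\max}}.$$
*Consequently:*

1. *$\mathrm{FP}(t)=o(\alpha)$ if and only if $0<|B_k\cap B_l|<1$ for some $k,l$.*
2. *If every $\rho_k$ equals $\rho$, as in any design symmetric in its splits, then $\mathrm{FP}(t)=\alpha(\log1/\alpha)^{-\rho/2+o(1)}$.*

The common designs have the following ranks.

| Design | $\rho$ |
|---|---|
| Reversed $K$-fold | $K-2$ |
| Customary $K$-fold | $0$ |
| Customary $K$-fold, repeated on $R$ independent partitions | $(R-1)(K-1)$ |
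| $M$ independent random splits in a fixed proportion | $M-1$ |

Thus a second random partition is enough to make the customary test valid at small levels. In case 2, the smallest critical value that is valid for every learner is
$$z_\alpha-(\rho+o(1))\frac{\log z_\alpha}{z_\alpha},\qquad z_\alpha=\bar\Phi^{-1}(\alpha).$$
When $\rho>0$, the worst-case correction therefore lowers the normal critical value.

## 5 Behavior at Conventional Levels

The two orientations also separate when the level is fixed and the number of folds grows.

**Proposition 3.** *In the reversed design, restrict the supremum defining $\mathrm{FP}$ to procedures that apply the same learner to every fold, with independent seeds. Then $\mathrm{FP}(t)\to\alpha$ as $K\to\infty$, for every $\alpha<1/2$.*

**Proposition 4.** *Let $m_N$ be the expected maximum of $N$ independent standard normal variables. In the customary design, $\liminf_{K\to\infty}\mathrm{FP}(t)\ge1/N$ whenever $m_N>t$. This lower limit exceeds $\alpha$ for every $\alpha<1/2$. As $\alpha\to0$, it is at least $(e^\gamma-o(1))\alpha$, where $\gamma$ is Euler's constant.*

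For example, $m_{13}\approx1.668>1.645$. With many folds, a one-sided 5% test can therefore reject at a rate approaching $1/13\approx7.7\%$, despite its conservative variance. The learner that does this uses the fold labels of its training data.

At $K=2$ the two orientations coincide. Here the soft selection probabilities of the MCSE estimator permit a small violation at the one-sided 5% level.

**Proposition 5.** *For two folds, $\mathrm{FP}(t)>\alpha$ whenever $0<t<\sqrt3$.*

## 6 Conclusion

The validity of the cross-fit MCSE test depends on how its estimation sets overlap. With at least three folds, the reversed design protects against every learner at small levels. With many folds and a common learner, its worst-case rate approaches any fixed nominal level. The customary design loses both guarantees when $K$ is large.

These results have limits. The constants in Theorems 1 and 2 are not computed, so they do not certify the 5% level for a particular $K$. I also do not know whether the two-fold test is valid for every learner when $t\ge\sqrt3$.

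## References

- S. Butler, M. Hajiaghayi, R. Kleinberg and T. Leighton. Hat guessing games. *SIAM J. Discrete Math.*, 2008.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics J.*, 2018.
- K. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.
- B. Fava. Training and testing with multiple splits. arXiv:2511.04957, 2025.
- B. Fava. Cross-fitting under nonregularity. arXiv:2610.02944, 2026.
- F. R. Guo and R. Shah. Rank-transformed subsampling. *JRSS B*, 2025. arXiv:2301.02739.
- E. He and Z. Yan. Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333, 2026.
- *How wrong can the standard error of cross-validation be?* arXiv:2612.42377.
- I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 2024.
- A. Luedtke and M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 2016.
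- Z. Markovich. Answering complex causal queries with the maximum causal set effect. *NeurIPS*, 2021, with supplement.
- J. Pickands. Moment convergence of sample extremes. *Ann. Math. Statist.*, 1968.
- L. Rüschendorf. Random variables with maximum sums. *Adv. Appl. Probab.*, 1982.
- H. van Hasselt. Estimating the maximum expected value. arXiv:1302.7175, 2013.
- V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 2020.
- S. Wager. Sequential validation of treatment heterogeneity. arXiv:2405.05534, 2024.

## A Proofs

In every proof, $t$ is held fixed while $n\to\infty$. The constants in the resulting upper bounds do not depend on the learners, on $P$ or on $\kappa$.

### A.1 Revealing the Data in Order

A *schedule* is a list $(R_1,h_1),\dots,(R_s,h_s)$, where the $R_i$ are disjoint unions of blocks. Each $h_i$ is a mean-zero function with uniformly bounded third absolute moment. It must be determined by the seeds and by the data outside $R_i\cup\dots\cup R_s$. Define
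$$\ell_R(h)=tS_R(h)-\tfrac12t^2|R|\,\|h\|^2.$$
The *value* of the schedule is $\Lambda=\sum_i\ell_{R_i}(h_i)$.

**Lemma 6.** *(a) If every $\|h_i\|=1$, the variables $S_{R_i}(h_i)$ converge jointly to independent $\mathcal N(0,|R_i|)$ variables. (b) For any schedule and any $x$, $\limsup_n\Pr(\Lambda\ge x)\le e^{-x}$.*

*Proof.* For (a), reveal $R_1,\dots,R_s$ in turn and apply the Berry–Esseen theorem conditionally at each step.

For (b), fix $\delta>0$. For each unit $O$ in $R_i$, set $u=\min\{th_i(O)/\sqrt n,\delta\}$. Since $e^u\le1+u+e^\delta u^2/2$, the conditional mean of $e^u$ is at most $\exp(e^\delta t^2\|h_i\|^2/2n)$. Hence
$$\mathbb E\exp\Big(\sum_{\text{units}}u-\frac{e^\delta t^2}{2}\sum_i\frac{\#R_i}{n}\|h_i\|^2\Big)\le1.$$
By the third moment bound, the probability that any unit is truncated is $O(n^{-1/2})$, and the norms $\|h_i\|$ are bounded. Apply Markov's inequality, let $n\to\infty$, and then let $\delta\to0$. ∎

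### A.2 Proof for Theorem 1

In the reversed design, $\mathbf 1_{B_k}-\mathbf 1_{B_k\cap B_l}$ is the indicator of fold $l$ for each $l\ne k$. Thus $\rho_k=K-2$, and the lower bound follows from Theorem 2.

Recall that $\alpha\asymp t^{-1}e^{-t^2/2}$ and $t^2\sim2\log(1/\alpha)$. For the upper bound it therefore suffices to prove
$$\limsup_n\Pr(Q>t)\le C_K\,t^{-(K-1)}e^{-t^2/2}.\tag{2}$$

For $k\ne j$, let $a_{kj}=\sqrt{K-1}\,S_{\text{fold }j}(f_k)$ and $x_{kj}=(a_{kj})_+^2$. Let $\bar x$ be the mean of the $x_{kj}$. Cauchy–Schwarz gives $(Z_k)_+^2\le\sum_{j\ne k}x_{kj}$, so $Q^2\le(K-1)\bar x$.

A *tree* will mean a spanning tree on the folds, directed away from some root. Reveal the root first and each other fold after its parent. Lemma 6(a) then shows that the $K-1$ variables $a_e$ on any fixed tree are asymptotically independent and standard normal.

Write $x(\tau)=\sum_{e\in\tau}x_e$. There is $c=c(K)>0$ such that every real array $x$ satisfies
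$$\max_\tau x(\tau)-(K-1)\bar x\ \ge\ c\,\big(\max_ex_e-\min_ex_e\big).\tag{3}$$
To see this, note that by symmetry the average of $x(\tau)$ over all trees is $(K-1)\bar x$. The left side is therefore nonnegative, and it vanishes only if all trees have the same sum.

Suppose they do, and start from the star rooted at $k$. Replacing $k\to j$ by $j\to k$ gives a tree, so $x_{kj}=x_{jk}$. Replacing it by $l\to j$, for $l\notin\{k,j\}$, also gives a tree, so $x_{kj}=x_{lj}$. Hence $x$ is constant. Both sides of (3) are continuous, positively homogeneous and unchanged by adding a constant to $x$. Compactness now gives (3).

Put $\lambda^2=t^2/(K-1)$. If $Q>t$, then $\bar x>\lambda^2$. For a maximizing tree $\tau$, the excess $s=x(\tau)-t^2$ satisfies
$$s\ge(K-1)(\bar x-\lambda^2)+c\,(\max_e x_e-\min_e x_e).$$
Both terms are nonnegative. So, for some $C=C(K)$, the event $\{Q>t\}$ lies in the union over trees of the closed events
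$$F_\tau=\big\{|x_e-\lambda^2|\le C\,(x(\tau)-t^2)\text{ for all }e\in\tau\big\}.$$

Each $F_\tau$ involves a single tree, so it suffices to bound its probability for independent normal $a_e$. On the part of $F_\tau$ where $s\le\lambda^2/2C$, every $x_e$ is at least $\lambda^2/2$. In that range the density of $x_e$ is at most $\lambda^{-1}e^{-x_e/2}$. Use $s$ and $K-2$ of the $x_e$ as coordinates. This part then has probability at most
$$\lambda^{-(K-1)}e^{-t^2/2}\int_0^\infty(2Cs)^{K-2}e^{-s/2}\,ds.$$
The remaining part has probability at most $\Pr(\chi^2_{K-1}>t^2+\lambda^2/2C)$, which is exponentially smaller as $t\to\infty$. Summing over trees proves (2). ∎

### A.3 Proof for Theorem 2

Put $y=\log t$. The upper bound rests on the following estimate.

**Lemma 7.** *Fix $H\ge1$ and a split $k$. For $|z-t|\le Hy/t$, let*
$$G=\{Z_k\ge z,\ \ |Z_l-t|\le Hy/t\text{ for all }l\}.$$
*For all large $t$, $\limsup_n\Pr(G)\le C\,\bar\Phi(z)(y/t)^{\rho_k}$. The constant $C$ and the threshold for $t$ depend only on $H$ and the design.*

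*Proof.* Draw an independent copy $B_k'$ of the data in $B_k$. A prime denotes a quantity computed after replacing $B_k$ by $B_k'$, keeping the same seeds. Given $A_k$ and the seeds, $G$ and $G'$ are independent and equally likely. Hence
$$\Pr(G)^2\le\Pr(G\cap G').\tag{4}$$
This is a standard decoupling step, used for example by Costello et al. [2006].

Choose $\rho_k$ indices $l$ such that the vectors $\mathbf 1_{B_k\cap B_l}$, together with $\mathbf 1_{B_k}$, are linearly independent. For each such $l$, set
$$I=B_k\cap B_l,\quad U=B_k\setminus B_l,\quad W=B_l\setminus B_k,\qquad f=f_k,\quad g=f_l,\quad g'=f_l'.$$
Note that $|I|>0$. Let $I'$ and $U'$ be the copies of $I$ and $U$.

We always reveal the data outside $B_k\cup B_l\cup B_k'$ first. Then $f$ is known once $W$ is revealed, $g$ is known once $U$ is revealed, and $g'$ is known once $U'$ is revealed. On $G\cap G'$, each of
$$\ell_U(f)+\ell_I(f),\quad \ell_{U'}(f)+\ell_{I'}(f),\quad \ell_W(g)+\ell_I(g),\quad \ell_W(g')+\ell_{I'}(g')\tag{5}$$
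equals $t^2/2+O(y)$.

The argument uses twelve schedules on the enlarged sample for each $l$. Put $L=2(H+M+1)$, and let $\mathcal E$ be the event that one of them has value above $t^2+Ly$. By Lemma 6(b),
$$\limsup_n\Pr(\mathcal E)\le12M\,e^{-t^2}t^{-L}.\tag{6}$$
Steps 1 and 2 take place on $(G\cap G')\setminus\mathcal E$.

*Step 1: the scores nearly agree.* For functions $h,\tilde h$ of norm one, expanding the square gives
$$\ell_R\big(h+\theta(\tilde h-h)\big)=\ell_R(h)+\theta\,tS_R(\tilde h-h)+\tfrac12\theta(1-\theta)t^2|R|\,\|\tilde h-h\|^2.\tag{7}$$
Consider the two schedules
$$(W,0),\ (U,f),\ (I,\tfrac{f+g}2),\ (U',f),\ (I',f),$$
$$(U,0),\ (W,g),\ (I,\tfrac{f+g}2),\ (U',f),\ (I',f).$$
By (5) and (7), their values sum to
$$2t^2+O(y)+\tfrac14t^2|I|\,\|f-g\|^2.$$
This sum is at most $2t^2+2Ly$, so $t^2\|f-g\|^2=O(y)$. Exchanging the two copies gives $t^2\|f-g'\|^2=O(y)$. It follows that $t^2\|g-g'\|^2=O(y)$.

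*Step 2: the copies nearly agree on the overlap.* Suppose a schedule has value $t^2+O(y)$ and contains $(R,h)$, with $h\in\{f,g,g'\}$. Suppose also that $\tilde h\in\{f,g,g'\}$ is known before $R$ is revealed. Replacing $h$ by $h\pm(\tilde h-h)$ gives two more schedules, each of value at most $t^2+Ly$. Step 1 and (7) with $\theta=\pm1$ then imply
$$|S_R(\tilde h-h)|=O(y/t).$$

Apply this observation three times to
$$(W,0),\ (U,f),\ (U',f),\ (I,f),\ (I',f),$$
whose value is $t^2+O(y)$ by (5). We obtain
$$S_{U'}(g-f),\quad S_I(g-f),\quad S_{I'}(g'-f)\ =\ O(y/t).\tag{8}$$
Next consider
$$(U,0),\ (U',g),\ (W,g),\ (I,g),\ (I',f).$$
Its value is the sum of the second and third quantities in (5), plus $tS_{U'}(g-f)$. By (8), this is $t^2+O(y)$. In this ordering $g'$ is known before $W$ is revealed, so $S_W(g'-g)=O(y/t)$. Therefore
$$S_I(f)-S_{I'}(f)=(Z_l-Z_l')-S_I(g-f)+S_{I'}(g'-f)+S_W(g'-g)=O(y/t).\tag{9}$$

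*Step 3: such agreement is unlikely.* Condition on the seeds and the entire original sample. This fixes $f$, the event $G$ and every $S_I(f)$. For $(G\cap G')\setminus\mathcal E$ to occur, we need $S_{B_k'}(f)\ge z$. By (9), we also need each of the $\rho_k$ variables $S_{I'}(f)$ to fall in a prescribed interval of length $O(y/t)$.

These conditions define a convex set of values for the independent block sums of $f$ over $B_k'$. Its coordinate sections are intervals. Berry–Esseen therefore lets us replace the block sums by normal variables, one at a time, with uniform error $o(1)$.

By linear independence, the resulting $\rho_k+1$ normal variables have a fixed nonsingular covariance matrix. Given the first, the others have a bounded joint density. The conditional probability is thus at most $\eta+o(1)$, where $\eta=C\,\bar\Phi(z)(y/t)^{\rho_k}$.

Let $p=\limsup_n\Pr(G)$. Combining this bound with (4) and (6) gives $p^2\le\eta p+12Me^{-t^2}t^{-L}$. Hence
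$$p\le\eta+\sqrt{12M}\,e^{-t^2/2}t^{-H-M-1}.$$
Since $\bar\Phi(z)\ge c\,e^{-t^2/2}t^{-H-1}$ and $\rho_k<M$, the last term is $O(\eta)$. ∎

**Upper bound.** The inequality $\bar\Phi(t+x)\le e^{-tx}\bar\Phi(t)$, valid for $x\ge0$, gives
$$\limsup_n\Pr\big(\max_kZ_k>t+My/t\big)\le M\alpha t^{-M}.$$
Suppose instead that $Q>t$ and every $Z_k\le t+My/t$. For large $t$, each $(Z_k)_+^2$ is then at most $t^2+3My$. Their mean exceeds $t^2$, so each is also at least $t^2-3M^2y$. Thus $|Z_k-t|\le3M^2y/t$ for all $k$.

Define $z_k>0$ by $z_k^2=t^2+2(\bar\rho-\rho_k)y$. These squares average to $t^2$, so $Z_k\ge z_k$ for some $k$. Also $\bar\Phi(z_k)\le C\alpha\,t^{\rho_k-\bar\rho}$. Apply Lemma 7 with $H=3M^2$ and sum over $k$. By (1), this proves the upper bound.

**Lower bound.** Give vectors indexed by blocks the inner product $\langle v,v'\rangle=\sum_jp_jv_jv_j'$, with norm $|\cdot|$. Let $V$ be the span of $\mathbf 1$ and all the $\mathbf 1_{B_l}$, and put $r=\dim V$. Let $V_k$ consist of the vectors in $V$ that vanish on $B_k$. By rank–nullity,
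$$\dim V_k=r-1-\rho_k.$$
Write $\Pi$ and $\Pi_k$ for the orthogonal projections onto $V$ and $V_k$, and write $a>0$ for the common value of $|A_k|$. Then $\Pi_k\mathbf 1=\mathbf 1_{A_k}$ and $|\mathbf 1|^2=1+a$.

Use the null population, and let $\xi^{(i)}$ have coordinates $S_{\text{block }j}(\phi_i)/p_j$. For fixed $N$, these vectors converge to independent standard Gaussian vectors for this inner product. The events below have null boundaries, so we may compute in the limit. With $t'=t+1/t$, call cause $i$

- *good* if $|\Pi\xi^{(i)}-t'\mathbf 1|<1/t$;
- *marked for $k$* if $|\Pi_k\xi^{(i)}-t'\mathbf 1_{A_k}|<1/t$.

Marking for $k$ depends only on the data in $A_k$. Let learner $k$ return $\phi_i$ for the first cause $i$ marked for $k$, and $\phi_1$ if there is none.

A good cause is marked for every $k$. It also satisfies $S_{B_k}(\phi_i)=\langle\xi^{(i)},\mathbf 1_{B_k}\rangle>t$ for every $k$. So $T>t$ whenever one cause is good and no other cause is marked for any split.

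On each of the balls above, the Gaussian density varies by a bounded factor. Therefore
$$\Pr(\text{good})\asymp t^{-r}e^{-(1+a)t^2/2},\qquad \pi:=\Pr(\text{marked for some }k)\asymp t^{-(r-1-\rho_{\max})}e^{-at^2/2}.$$
Take $N=\lceil1/(2\pi)\rceil$. Then
$$\mathrm{FP}(t)\ge N\Pr(\text{good})(1-\pi)^{N-1}\ge\frac{\Pr(\text{good})}{4\pi}\asymp\alpha\,t^{-\rho_{\max}}.$$

Finally, $\rho_k>0$ exactly when some $B_l$ meets $B_k$ in a nonempty proper subset. This gives the first consequence. The second follows from $t^2\sim2\log(1/\alpha)$. ∎

### A.4 Proof for Proposition 3

A constant learner has limiting rejection rate $\bar\Phi\big(t\sqrt{K/(K-1)}\big)$, which tends to $\alpha$. It remains to prove the upper bound.

Fix a small $\delta>0$ and put $\eta=\delta^{1/3}$. The $\sigma_k$ are i.i.d., and $T$ is unchanged when all scores are multiplied by one positive constant. We may therefore assume
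$$\Pr(\sigma_k>1)\le\delta\le\Pr(\sigma_k\ge1).$$
Define
$$v_k=w_k\mathbb 1\{\sigma_k\le1\},\qquad m=\mathbb Ev_k,\qquad \nu^2=\mathbb E\min(\sigma_k,1)^2,$$
where the expectations are over the training fold and its seed. Then $\nu^2\ge\delta$, $\|m\|\le\nu$ and $\mathbb E|m(O)|^3\le\kappa$. We bound three error terms.

First, the scores with $\sigma_k>1$ contribute at most $\big(K^{-1}\sum_kZ_k^2\mathbb 1\{\sigma_k>1\}\big)^{1/2}$ to $T$, by Cauchy–Schwarz. This quantity has second moment at most $\delta$. It exceeds $\eta$ with probability at most $\eta$.

Second, write
$$\frac1K\sum_kS_{B_k}(v_k)=\frac1K\sum_kS_{B_k}(m)+\Delta,\qquad \Delta=\frac1K\sum_{k\ne j}S_{\text{fold }j}(v_k-m).$$
Each summand of $\Delta$ has conditional mean zero given either of its two folds, counting each seed as part of its fold. Summands from different unordered pairs are therefore uncorrelated. Each has variance at most $1/(K-1)$. Hence $\mathbb E\Delta^2\le2/K$, and $\Pr(|\Delta|>\eta\nu)\le2/(K\delta\eta^2)$.

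Third, apply Chebyshev's inequality to the mean of the $\min(\sigma_k,1)^2$. It shows that $(K^{-1}\sum_k\sigma_k^2)^{1/2}\ge(1-\delta)\nu$, except with probability at most $1/(K\delta^3)$.

The main term $K^{-1}\sum_kS_{B_k}(m)$ is a normalized i.i.d. sum with variance at most $\nu^2$. Take $\delta$ small enough that $(1-\delta)(t-\eta)>\eta$. The central limit theorem gives
$$\mathrm{FP}(t)\le\bar\Phi\big((1-\delta)(t-\eta)-\eta\big)+\eta+\frac2{K\delta\eta^2}+\frac1{K\delta^3}.$$
Let $K\to\infty$ and then $\delta\to0$. ∎

### A.5 Proof for Proposition 4

The learner adapts the modular-sum strategy from hat guessing games [Butler et al., 2008]. Index the causes of the null population by $\mathbb Z_N$. Let $i_j$ maximize $S_{\text{fold }j}(\phi_i)$ over $i$, and let $X_j$ be the maximum. Learner $k$ returns the score with index $-\sum_{j\ne k}i_j$.

If $\sum_ji_j=0$, every learner selects the best cause for its own estimation fold. In that case $T=K^{-1}\sum_kX_k$. In the Gaussian limit, the $i_j$ are independent and uniform, and they are independent of the maxima. Hence
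$$\mathrm{FP}(t)\ge\frac1N\Pr\Big(\frac1K\sum_kX_k>t\Big).$$
The law of large numbers gives the first claim.

For the second claim we use the classical inequality
$$m_N>\Phi^{-1}\big(N/(N+1)\big),\qquad N\ge2.$$
To verify it, let $\psi(x)=\Phi^{-1}(\frac12+x)$ and $h(x)=N(\frac12+x)^{N-1}$. Since $\psi$ is odd,
$$m_N=\int_0^{1/2}\psi(x)\{h(x)-h(-x)\}\,dx.$$
The measure in this integral is nonnegative, has mass at most one, and has first moment $N/(N+1)-\frac12$. Complete it to a probability measure with an atom at zero, where $\psi=0$. The inequality follows from Jensen's inequality, because $\psi$ is strictly convex on $[0,\frac12)$.

Now take $N=\lceil1/\alpha\rceil-1$. Then $1/(N+1)\le\alpha<1/N$, so $m_N>t$ and $1/N>\alpha$.

For the last claim, convergence of the mean of normalized Gaussian maxima to the Gumbel mean [Pickands, 1968] gives $N\bar\Phi(m_N)\to e^{-\gamma}$. Choose $N$ with $m_{N-1}\le t<m_N$. Then
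$$\frac1{N\alpha}\ge\frac1{N\bar\Phi(m_{N-1})}\to e^\gamma.\qquad∎$$

### A.6 Proof for Proposition 5

Use the null population with $N$ causes. Let $x\in\mathbb R^N$ collect the sums $S(\phi_i)$ over the training fold. For $\eta>0$, let the learner return
$$w=\frac{\sum_ix_i\phi_i}{|x|\max(|x|,\eta)},$$
with $w=\phi_1$ if $x=0$. Here $|\cdot|$ is the Euclidean norm.

The coefficients are bounded, so a fixed positive multiple of $w$ arises from selection probabilities. A negative coefficient selects the reversed comparison, and unused probability is divided equally between a comparison and its reverse.

Let $n\to\infty$ and then $\eta\to0$. The two fold vectors become independent standard Gaussian vectors $X$ and $X'$. Let $b$ be the cosine of the angle between them, which is independent of their lengths. Then
$$Z_1=b|X'|,\qquad Z_2=b|X|,\qquad \sigma_1=1/|X|,\qquad \sigma_2=1/|X'|.$$
Substituting in (1) gives
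$$T=b\sqrt{(|X|^2+|X'|^2)/2}.$$

Set $g_N(s)=\Pr(b\sqrt{Ns}>t)$. Since $b|X|$ is standard normal,
$$\alpha=\mathbb E\,g_N(\chi_N^2/N),\qquad \Pr(T>t)=\mathbb E\,g_N\big(\chi^2_{2N}/(2N)\big).$$
The density of $b\sqrt N$ is proportional to $(1-x^2/N)^{(N-3)/2}$. So on $[\frac12,\frac32]$, the function $g_N$ and its first three derivatives converge uniformly to those of $g(s)=\bar\Phi(t/\sqrt s)$.

The two chi-square ratios have mean one and variances $2/N$ and $1/N$. Their third absolute central moments are $O(N^{-3/2})$, and they leave $[\frac12,\frac32]$ with exponentially small probability. Taylor expansion at $s=1$ gives
$$\Pr(T>t)-\alpha=-\frac{g''(1)}{2N}+o(1/N)=\frac{t(3-t^2)\,\Phi'(t)}{8N}+o(1/N).$$
For $0<t<\sqrt3$, this is positive when $N$ is large. ∎
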